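# Counting the Discrete Solutions of Bang-Bang Bilinear Control Problems in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear elliptic control problem in two dimensions is discretized with piecewise constant controls on quasi-uniform meshes. We count the discrete stationary points near a bang-bang stationary control with a regular switching curve and a nondegenerate second variation. The data are perturbed at random, with vanishing amplitude, in a slowly growing number of directions, which may be smooth. The number of stationary points, and the number of cells on which they are not bang-bang, remain bounded in probability. Truncated mean counts converge to a Fredholm series that does not depend on the meshes. If the state equation is linear in the state and the state has no zero in the control region, the exceptional cells converge to a determinantal point process. If instead both the state and the adjoint state have zeros there, local uniqueness fails with positive probability, even when the second variation is positive definite. A Tikhonov parameter $\alpha_h=o(h^2)$ changes none of this, while $h^2\ll\alpha_h\le h^{4/5}$ restores uniqueness with probability tending to one.

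## 1. Introduction

This paper concerns the finite element approximation of the problem

$$\text{minimize } J(u)=\tfrac12\|y_u-y_d\|_{L^2(\Omega)}^2\quad\text{subject to }\alpha\le u\le\beta\text{ in }\omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^2$ is a convex polygon, $\bar\omega\subset\Omega$, and $y_u\in H_0^1(\Omega)$ solves

$$-\Delta y+b(y)+\chi_\omega uy=f. \tag{1.2}$$

Casas, D. Wachsmuth and G. Wachsmuth [4] discretize this problem with piecewise linear states, piecewise constant controls and an optional Tikhonov parameter $\alpha_h$. Under a second-order condition, they bound the $L^1$ error of discrete local minimizers by $C(h+\alpha_h)$. We ask a different question: *how many discrete solutions are there, and are they bang-bang?* The switching curve cuts about $1/h$ cells, and an error estimate of order $h$ says nothing about these cells.

We answer the question for typical data. Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar\varphi$. Assume that $\nabla(\bar y\bar\varphi)\ne0$ on the switching curve $\Sigma$. Let $K$ be the kernel of $J''(\bar u)$ on $\Sigma$, and let $\mathcal K$ be its integral operator with respect to

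$$\mu=(\beta-\alpha)\,|\nabla(\bar y\bar\varphi)|^{-1}\,\mathcal H^1|_\Sigma .$$

Assume that the Fredholm determinant $D=\det(\mathrm{Id}+\mathcal K)$ is nonzero. We perturb $(f,y_d)$ along the first $m$ members of a total sequence, with independent coefficients uniform in $[-h^{4/5},h^{4/5}]$, and let $m\to\infty$ slowly as $h\to0$.

Call a cell *fractional* if the discrete control lies strictly between the bounds there. For $\alpha_h=o(h^2)$, Theorem 3.2 shows that the discrete stationary points near $\bar u$ with exactly $k$ fractional cells, located at $x_1,\dots,x_k$, have the limiting mean density

$$\frac{1}{|D|\,k!}\,\bigl|\det\bigl(K(x_i,x_j)\bigr)_{i,j}\bigr|\;\mu(dx_1)\cdots\mu(dx_k). \tag{1.3}$$

Their Morse index is that of the matrix in (1.3). For $b=0$ this has two consequences (Corollary 3.4).

* If $\bar y$ has no zero in $\omega$, the discrete solution is locally unique with probability tending to one. Its fractional cells converge to a determinantal point process, and it is exactly bang-bang with limiting probability $1/D$.
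* If both $\bar y$ and $\bar\varphi$ have zeros in $\omega$ and $\mathrm{Id}+\mathcal K$ is positive definite, the limiting mean number of discrete local minimizers is an explicit product larger than one. This can happen at a unique global minimizer with quadratic growth.

Section 4 shows that $h^2\ll\alpha_h\le h^{4/5}$ restores uniqueness with probability tending to one. This range contains the choice $\alpha_h=ch$ proposed in [4].

All means are truncated. We discard the event that there are more than $L$ stationary points, prove that its probability is small, and let $L\to\infty$ last. We make no claim about untruncated means, individual data, or three dimensions.

We now describe the related work. Error estimates for elliptic bang-bang problems are proved in [3, 4, 7, 13]; see [9] for recent work on second-order conditions. The surface term represented by the identity in $\mathrm{Id}+\mathcal K$ is the curvature term of Christof and G. Wachsmuth [6]. Nonuniqueness of global minimizers for particular targets is shown in [5, 16]. We have found no earlier count of the discrete solutions of such problems, or of their fractional cells.

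Several ideas in the proof come from elsewhere. Counting solutions by a change of variables is the Kac–Rice method [2]. Determinantal weights for the free variables of box-constrained linear programs arise from tilings of zonotopes in [8], and they are linked to determinantal processes in [10]. In constrained least squares, the mean dimension of the active face is known as the number of degrees of freedom [15]. We also use Lipschitz truncation, as in [1]. The difficulty here is that there are far fewer random parameters than cells, so the required independence between cells has to be proved.

## 2. Abstract framework

### 2.1. Assumptions and main result

Let $\omega\subset\mathbb R^2$ be a bounded open polygon with a quasi-uniform family of triangulations of mesh size $h$. Let $\alpha<\beta$, let $\bar\psi$ be $C^1$ near $\bar\omega$, and put $\Sigma=\{x\in\bar\omega:\bar\psi(x)=0\}$.

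**(H1)** We have $\nabla\bar\psi\ne0$ on $\Sigma$. The set $\Sigma\cap\omega$ is nonempty, and $\Sigma\cap\partial\omega$ is finite.

Set $\mu=(\beta-\alpha)|\nabla\bar\psi|^{-1}\mathcal H^1|_\Sigma$. Fix a compact neighborhood $U$ of $\Sigma$, and let $X$ be the closure of the smooth functions in $\mathrm{Lip}(U)$. For a finite set $\xi\subset U$ we write $K_\xi=(K(x,x'))_{x,x'\in\xi}$, with $\det K_\emptyset=1$.

**(H2)** The kernel $K:U\times U\to\mathbb R$ is symmetric, $x'\mapsto K(\cdot,x')$ is continuous from $U$ to $X$, and

$$D:=\sum_{k\ge0}\frac1{k!}\int\det K_\xi\,\mu^k(d\xi)\ne0 .$$

Thus $\mathrm{Id}+\mathcal K$ is invertible on $C(\Sigma)$, where $\mathcal K\phi=\int K(\cdot,x')\phi(x')\,\mu(dx')$.

**(H3)** The functions $\eta_1,\eta_2,\dots$ span a dense subspace of $X$. For $\theta\in\mathbb R^m$ we put $\eta_\theta=\sum_j\theta_j\eta_j$.

We use the scales

$$\tau=h^{9/10}\ll\sigma=h^{4/5}\ll\rho=h^{3/4}.$$

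A cell $T$ has barycenter $x_T$ and weight $w_T=(\beta-\alpha)|T|$. Let $\mathcal T$ be the set of cells with $|\bar\psi(x_T)|\le\rho$. Functions on $U$ are identified with their values at these barycenters. For $v\in\mathbb R^{\mathcal T}$ put

$$\|v\|_1=\sum_T w_T|v_T|,\qquad Kv=\sum_Tw_Tv_TK(\cdot,x_T).$$

Let $u^0$ be the indicator of $\{\bar\psi>0\}$. Errors are measured by the convex sets

$$\mathcal B(r,s)=\{e\in\mathbb R^{\mathcal T}:\ |e_T|\le r+s,\ \ |e_T-e_{T'}|\le r|x_T-x_{T'}|+s\ \ \forall\, T,T'\}.$$

**(H4)** For every $m$ and all small $h$, we are given a $C^1$ map

$$g:[0,1]^{\mathcal T}\times\{\theta\in\mathbb R^m:|\theta|\le h^{7/10}\}\to\mathbb R^{\mathcal T}.$$

It satisfies $\|g(u^0,0)-\bar\psi\|_\infty\le Ch$ and, for $\|v\|_\infty\le1$ and $|\vartheta|\le1$,

$$g'(u,\theta)(v,\vartheta)-\eta_\vartheta+Kv\in\mathcal B\bigl(\epsilon_{m,h}(\|v\|_1+|\vartheta|),\ \epsilon_{m,h}h^2\bigr).$$

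Here $\epsilon_{m,h}\to0$ as $h\to0$ for fixed $m$.

In particular, (H4) gives

$$\partial g_T/\partial u_{T'}=-w_{T'}\bigl(K(x_T,x_{T'})+o(1)\bigr). \tag{2.1}$$

We write $u\in\operatorname{Sgn}\gamma$ if $u\in[0,1]^{\mathcal T}$, $u_T=1$ where $\gamma_T>0$, and $u_T=0$ where $\gamma_T<0$. A *solution* at $\theta$ is a vector $u$ with

$$u\in\operatorname{Sgn}g(u,\theta),\qquad\|g(u,\theta)-\bar\psi\|_\infty<\rho/2 .$$

We call $g(u,\theta)$ its *field*, and denote the number of solutions by $N(\theta)$. For a solution put $F=\{T:0<u_T<1\}$, $x_F=\{x_T:T\in F\}$ and $K_F=K_{x_F}$. Finally, let

$$W_\gamma(r)=\sum\{w_T:|\gamma_T|\le r\}.$$

A solution with field $\gamma$ is *$L$-regular* if

1. $W_\gamma(r)\le L(r+h^2)$ for all $r\ge0$;
2. $|\det K_F|\ge1/L$;
3. $|\gamma_T|\ge h^2/L$ off $F$, and $1/L\le u_T\le1-1/L$ on $F$.

Let $E_L$ be the set of $\theta$ for which $N\le L$ and all solutions are $L$-regular.

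Let $\mathcal X$ be the space of finite sets $\xi\subset U$ with $\det K_\xi\ne0$, topologized separately for each cardinality. The index of $K_\xi$ is continuous on $\mathcal X$. By conditions 1 and 2, the sets $x_F$ of $L$-regular solutions stay in a compact subset of $\mathcal X$. Functions on $\mathcal X$ are extended by zero to all finite sets. Define

$$\Lambda(\Psi)=\frac1{|D|}\sum_{k\ge0}\frac1{k!}\int\Psi(\xi)\,|\det K_\xi|\,\mu^k(d\xi).$$

Hadamard's inequality shows that $\Lambda(1)<\infty$.

**Theorem 2.1.** *Assume (H1)–(H4), and let $\theta$ be uniformly distributed in $Q=[-\sigma,\sigma]^m$. There are $h_m>0$ such that the following holds along every sequence with $m\to\infty$ and $h\le h_m$.*

*(a) $\lim_{L\to\infty}\liminf\mathbb P(E_L)=1$, and $\mathbb P(N\ge1)\to1$.*

*(b) For every bounded continuous $\Psi$ on $\mathcal X$,*

$$\lim_{L\to\infty}\limsup\Bigl|\mathbb E\Bigl[1_{\{N\le L\}}\sum_{\rm solutions}\Psi(x_F)\Bigr]-\Lambda(\Psi)\Bigr|=0. \tag{2.2}$$

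The proof occupies the rest of this section. Unless stated otherwise, limits refer to such a sequence. Constants $C$ are independent of $m$ and $h$. Finitely many constants $C_m$ depend on $m$, and we choose $h_m$ so small that $m+C_m\le h^{-1/1000}$. All events below are built from Borel sets and their projections, and are Lebesgue measurable.

We will often use McShane's formula in the following form: if $|e(t)-e(t')|\le r|t-t'|+s$ for all $t,t'$, then $e$ is within $s$ of a globally defined $r$-Lipschitz function.

### 2.2. Behavior at large scales

A sequence $\gamma\in\mathbb R^{\mathcal T}$ is *admissible* if $\gamma-\bar\psi\in\mathcal B(o(1),Ch)$ and $\|\gamma-\bar\psi\|_\infty=o(\rho)$. For such sequences,

$$\sum\{w_T:|x_T-x|\le d,\ |\gamma_T-s|\le r\}\le C(d+h)(r+h), \tag{2.3}$$

and, for intervals $I\subset[-\frac34\rho,\frac34\rho]$ with $|I|/h\to\infty$,

$$|I|^{-1}\sum_{\gamma_T\in I}w_T\delta_{x_T}\rightharpoonup\mu. \tag{2.4}$$

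Indeed, $\gamma=\bar\psi+\phi+O(h)$ with $\operatorname{Lip}\phi=o(1)$. Near a point of $\Sigma$, choose coordinates with $\partial_2\bar\psi\ne0$. The strip $\{\bar\psi+\phi\in I\}$ has vertical thickness $(1+o(1))|I|/|\partial_2\bar\psi|$. Passing to a union of cells moves the endpoints of $I$ by $O(h)$. Fubini's theorem gives both statements.

We say that $\gamma$ is *equidistributed at scale $r$* if, for both signs and all $s\in(0,3/2)$,

$$r^{-1}\sum_{0\le\pm\gamma_T\le sr}w_T\delta_{x_T}\rightharpoonup s\mu .$$

By (2.4), admissible sequences have this property whenever $h\ll r\le\rho/2$.

**Lemma 2.2.** *Let $\gamma$ be equidistributed at scale $r$, and let $\|\gamma'-\gamma\|_\infty\le(1+o(1))r$. Let $u\in\operatorname{Sgn}\gamma$ and $u'\in\operatorname{Sgn}\gamma'$. Then $\|u'-u\|_1=O(r)$, and the following hold.*

*(a) If $\|(\gamma'-\gamma)/r-\phi\|_\infty\to0$ with $\phi\in C(U)$, then $r^{-1}\sum w_T(u_T'-u_T)\delta_{x_T}\rightharpoonup\phi\mu$.*

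*(b) If $\|\gamma'-\gamma+K(u'-u)\|_\infty=o(r)$, then $\|\gamma'-\gamma\|_\infty=o(r)$.*

*Proof.* The vectors $u,u'$ differ only where $|\gamma_T|\le(1+o(1))r$. This gives the bound on $\|u'-u\|_1$. In (a), outside cells of total weight $o(r)$, the difference $u'-u$ equals $1$ where $-r\phi<\gamma<0$, equals $-1$ where $0<\gamma<-r\phi$, and vanishes elsewhere. Equidistribution gives the limit.

In (b), the functions $-K(u'-u)/r$ are bounded in $X$, hence precompact in $C(U)$. By (a), every limit satisfies $\phi=-\mathcal K\phi$, so it is zero. ∎

Let $S_t\gamma$ denote the componentwise projection of $\gamma/t$ onto $[0,1]$. Then $u=S_t\gamma$ is equivalent to $u\in\operatorname{Sgn}(\gamma-tu)$.

**Lemma 2.3.** *Fix $m$ and $C_0$, and let $h\to0$. The following statements hold uniformly for $|\theta|\le C_0\sigma$.*

*(a) Every solution satisfies $\|g(u,\theta)-\bar\psi\|_\infty+\|u-u^0\|_1=O(\sigma)$. Moreover, for $\zeta\in C(U)$,*

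$$\sum_Tw_T(u_T-u_T^0)\zeta(x_T)=\int\zeta\,(\mathrm{Id}+\mathcal K)^{-1}\eta_\theta\,d\mu+o(\sigma).$$

*(b) For small $h$ and $0<t\le C_0\sigma$, the map $\gamma\mapsto\gamma-g(S_t\gamma,\theta)$ has degree $\pm1$ on the ball $\|\gamma-\bar\psi\|_\infty<\rho/4$.*

*Proof.* Integrating (H4) gives

$$g(u,\theta)=\bar\psi+\eta_\theta-K(u-u^0)+o(\|u-u^0\|_1+\sigma). \tag{2.5}$$

If $r=\|g-\bar\psi\|_\infty\gg\sigma$ along a subsequence, this contradicts Lemma 2.2(b). Hence $r=O(\sigma)$. Along a subsequence, $\theta/\sigma\to\vartheta$ and $(g-\bar\psi)/\sigma\to\phi\in C(U)$. Lemma 2.2(a) gives $\phi=\eta_\vartheta-\mathcal K\phi$, and (a) follows.

For (b), put $\mathcal K_h\gamma=\sigma^{-1}K(1_{\{0\le\bar\psi\le\sigma\}}\gamma)$ and

$$\Phi_s(\gamma)=\gamma-s\,g(S_t\gamma,\theta)-(1-s)\bigl(\bar\psi-\mathcal K_h(\gamma-\bar\psi)\bigr),\qquad 0\le s\le1.$$

Suppose that there are zeros on the boundary of the ball for a sequence $h\to0$. By (2.5), a subsequence of $4(\gamma-\bar\psi)/\rho$ converges to a continuous $\phi$ that does not vanish identically on $\Sigma$. Lemma 2.2(a) and (2.4) give $\phi=-\mathcal K\phi$, a contradiction. The affine map $\Phi_0$ vanishes at the center of the ball and nowhere on its boundary, so its degree is $\pm1$. ∎

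Fix $L$. For large $m$ and $\theta\in E_L\cap Q$, we obtain

$$\sum_{\rm solutions}\operatorname{sign}\det K_F=\pm1. \tag{2.6}$$

To see this, let $t\to0$ with $m,h,\theta$ fixed. If $\gamma$ is a zero of $\Phi_1$, then $S_t\gamma$ approaches the set of solutions. By (2.1) and the implicit function theorem, each regular solution produces exactly one zero. The Jacobian there is $\det(\mathrm{Id}-t^{-1}\partial g_F/\partial u_F)$, which has the sign of $\det K_F$.

### 2.3. A change of parameters

We next absorb most of the interaction between cells into the parameter. By (H2), (H3) and a partition of unity, there are continuous maps $\kappa=\kappa_m:U\to\mathbb R^m$ with

$$\sup_{x'\in U}\|K(\cdot,x')-\eta_{\kappa(x')}\|_X\to0.$$

Equip $\mathbb R^m$ with the norm $\|\vartheta\|=\|\eta_\vartheta\|_X+|\vartheta|/(m+\max|\kappa|)$, so that $\|\kappa(x')\|\le C$. Define

$$\pi(u)=\sum_Tw_T(u_T-u^0_T)\kappa(x_T),\qquad p=\theta-\pi(u),\qquad\hat g(u,p)=g(u,p+\pi(u)).$$

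If the $h_m$ are small enough, there is a sequence $\epsilon\to0$ such that all increments satisfy

$$\Delta g-\eta_{\Delta\theta}+K\Delta u\in\mathcal B\bigl(\epsilon(\|\Delta u\|_1+\|\Delta\theta\|),\epsilon h^2\bigr), \tag{2.7}$$

$$\Delta\hat g-\eta_{\Delta p}\in\mathcal B\bigl(\epsilon(\|\Delta u\|_1+\|\Delta p\|),\epsilon h^2\bigr). \tag{2.8}$$

For $|p|\le C_m\sigma$, Brouwer's theorem provides some $u\in\operatorname{Sgn}\hat g(u,p)$. For any such $u$, (2.3) gives $\|u-u^0\|_1\le C(\|\hat g-\bar\psi\|_\infty+h)$. By (2.8), both sides are at most $C_m\sigma$. Thus $u$ is a solution at $\theta=p+\pi(u)$, and its field is admissible.

By Lemma 2.3(a), solutions satisfy $p=M\theta+o(\sigma)$ for fixed $m$, where

$$M\theta=\theta-\int\kappa\,(\mathrm{Id}+\mathcal K)^{-1}\eta_\theta\,d\mu .$$

Let $\mathcal K_m$ have the kernel $\eta_{\kappa(x')}(x)$. Multiplicativity of Fredholm determinants and Hadamard's inequality give

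$$\det M=\det(\mathrm{Id}+\mathcal K-\mathcal K_m)/D\to1/D .$$

Decrease $h_m$ so that $|M^{-1}p-\theta|_\infty\le\sigma/(2m^2)$. Put $\hat Q=(1+m^{-2})MQ$, and let $\hat{\mathbb P}$ be the uniform distribution on $\hat Q$. Then

$$|\hat Q|/|Q|\to1/|D|. \tag{2.9}$$

Given $\phi_1,\dots,\phi_n\in X$, choose $\vartheta_j\in\mathbb R^m$ with $|\vartheta_j|\le m$ and $\eta_{\vartheta_j}\to\phi_j$. A *slice* in these directions is a family

$$p(t)=p_0+\sum_jt_j\vartheta_j,\qquad t\in[-\tau,\tau]^n.$$

By Fubini's theorem, the expectation of a nonnegative function is bounded above and below, up to factors $1+o(1)$, by the means of its slice averages over $p_0\in(1\pm m^{-2})\hat Q$. It is therefore enough to estimate slice averages.

Call $p$ *$L$-tame* if some $u\in\operatorname{Sgn}\hat g(u,p)$ has a field $\gamma$ with $W_\gamma(r)\le Lr$ for all $r\ge0$. Call $p$ *tame* if it is $\epsilon^{-1/2}$-tame. These are closed conditions.

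For tame $p$, any other solution, at any parameter, satisfies $\|\Delta u\|_1\le\epsilon^{-1/2}\|\Delta\hat g\|_\infty$. If $\Delta p=0$, then (2.8) gives $\|\Delta\hat g\|_\infty\le2\epsilon h^2$, and no cell has so small a field. Thus $u$ is unique and takes values in $\{0,1\}$. We denote it by $u(p)$, its field by $\gamma(p)$, and put $\theta(p)=p+\pi(u(p))$. Between tame points of a slice, (2.8) yields

$$\Delta\gamma-\sum_j\Delta t_j\,\phi_j\in\mathcal B\bigl(o(1)|\Delta t|,\ o(h^2)\bigr). \tag{2.10}$$

**Lemma 2.4.** *For large $m$ and $1\le L\le\epsilon^{-1/2}$, we have $\hat{\mathbb P}(p\text{ is not }L\text{-tame})\le C/L$.*

*Proof.* We may assume that $L$ exceeds a large constant. Take a slice in the direction $\phi_1=1$. For each $t$ choose a solution, with field $\gamma^t$.

If $p(t)$ is not $L$-tame, let $r_t$ be the largest $r$ with $W_{\gamma^t}(r)\ge Lr$. Then $r_t\ge\min_Tw_T/L$, and $r_t\le h$ by (2.3). By maximality, every other solution satisfies $\|\Delta u\|_1\le L\max(r_t,\|\Delta\hat g\|_\infty)$. Since $\epsilon L\to0$, (2.8) gives

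$$|\gamma_T^{t'}-\gamma_T^t-(t'-t)|\le o(1)\,(|t'-t|+r_t)\qquad\text{for all }T,t'.$$

Consequently, disjoint intervals $[t-2r_t,t+2r_t]$ correspond to disjoint sets of cells $\{|\gamma^t|\le r_t\}$. Each such set has weight at least $Lr_t$. All of them lie in $\{|\gamma^0|\le2\tau\}$, whose weight is at most $C\tau$. By the Vitali covering lemma, the exceptional $t$ have measure at most $C\tau/L$. ∎

### 2.4. Statistics of the field

For tame $p$, a set $A\subset U$ and a bounded interval $I$, put

$$\nu(A,I)=h^{-2}\sum\{w_T:x_T\in A,\ \gamma_T(p)\in h^2I\},$$

$$n(A,R)=\#\{T:x_T\in A,\ |\gamma_T(p)|\le Rh^2\}.$$

All such quantities are set to zero if $p$ is not tame.

**Lemma 2.5.** *Let $A_1,\dots,A_k$ be Borel sets with disjoint closures, $\mu$-null boundaries and diameters at most $d_i>0$. Let $I_i$ be bounded intervals, $R>0$ and $j_i\in\{1,2\}$. Then*

$$\hat{\mathbb E}\prod_i\nu(A_i,I_i)\to\prod_i\mu(A_i)|I_i|, \tag{2.11}$$

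$$\limsup\hat{\mathbb E}\prod_i\binom{n(A_i,R)}{j_i}\le\prod_i(CRd_i)^{j_i}, \tag{2.12}$$

*where $C$ does not depend on $R$ or the $A_i$.*

*Proof.* Choose smooth functions $\chi_i$ equal to $\delta_{ij}$ on $A_j$. Use slices in the $3k$ directions $\chi_i,x_1\chi_i,x_2\chi_i$. Write $t=(a_i,\mathbf b_i)_{i\le k}$, so that $\sum_j t_j\phi_j=a_i+\mathbf b_i\cdot x$ on $A_i$.

Extend $\gamma(p(t))-\sum_j t_j\phi_j$ from the tame points of the slice to $\mathbb R^{3k}$ by Whitney's operator. This operator is linear, and it increases supremum norms and Lipschitz constants by at most a factor depending on $k$ [19, Ch. VI]. Apply these bounds, together with McShane's formula, to each component and to each difference of two components. We obtain an admissible field $\tilde\gamma(t)$ that agrees with $\gamma$ at tame points and satisfies (2.10) everywhere. If the slice has no tame point, take the field of any solution at $p_0$ and add $\sum_j t_j\phi_j$. We first prove both statements for slice averages formed with $\tilde\gamma$.

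For (2.11), fix $\mathbf b$ and cells $T_i$ with $x_{T_i}\in A_i$. Up to an error $o(h^2)$, the map $a\mapsto(\tilde\gamma_{T_i}(a,\mathbf b))_i$ is the identity plus an $o(1)$-Lipschitz map. The preimage of $\prod h^2I_i$ therefore has measure $h^{2k}(\prod|I_i|+o(1))$. It lies in $[-\tau,\tau]^k$ if all $|\tilde\gamma_{T_i}(0,\mathbf b)|\le(1-o(1))\tau$. It misses this cube if one of these numbers exceeds $(1+o(1))\tau$. Summing over the cells with (2.4) gives (2.11).

For (2.12), consider a pair $T\ne T'$ in $A_i$, at distance $d=|x_T-x_{T'}|\ge ch$. The functions

$$\tilde\gamma_T\quad\text{and}\quad(\tilde\gamma_{T'}-\tilde\gamma_T)/d$$

are $o(1)$-Lipschitz perturbations of the linear forms $a_i+\mathbf b_i\cdot x_T$ and $\mathbf b_i\cdot(x_{T'}-x_T)/d$, up to errors $o(h^2)$ and $o(h^2/d)$. These forms are uniformly independent, and different $i$ involve different variables. Hence the fraction of the slice on which all chosen cells have $|\tilde\gamma|\le Rh^2$ is bounded by a product. A single cell contributes the factor $CRh^2/\tau$, and a pair contributes $(CRh^2/\tau)^2/d$.

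This fraction is zero unless

$$|\tilde\gamma_T(0)|\le C\tau,\qquad|\tilde\gamma_{T'}(0)-\tilde\gamma_T(0)|\le C\tau d+h .$$

By (2.3), there are at most $Cd_i\tau/h^2$ choices for $T$. Given $T$, there are at most $C\ell(\tau\ell+h)/h^2$ choices for $T'$ with $\ell\le d\le2\ell$. Summing over dyadic $\ell$ gives

$$\sum_{T'}\frac1d\le C\,\frac{\tau d_i+h|\log h|}{h^2}.$$

Since $h|\log h|=o(\tau)$, this proves (2.12) for $\tilde\gamma$, and hence for $\gamma$.

By (2.12) for $\tilde\gamma$, the product in (2.11) formed with $\tilde\gamma$ is bounded in mean square on every slice. By Lemma 2.4 and the Cauchy–Schwarz inequality, the points that are not tame contribute $o(1)$ on average. ∎

Covering $\Sigma$ by $O(1/d)$ discs of radius comparable to $d$, we deduce

$$\limsup\hat{\mathbb E}\,\#\{T\ne T':|x_T-x_{T'}|\le d,\ |\gamma_T|,|\gamma_{T'}|\le Rh^2\}\le CR^2d. \tag{2.13}$$

**Lemma 2.6.** *(a) Let $R_m\to\infty$. There are sets $\mathcal G_0$ of tame parameters with $\hat{\mathbb P}(\mathcal G_0)\to1$ such that, for any choice of $p\in\mathcal G_0$, the fields $\gamma(p)$ are equidistributed at every scale $r\in[R_mh^2,\rho/2]$.*

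*(b) For every $B>0$, the quantity*

$$\Delta_B(p)=h^{-2}\sup\{\|g(u,\theta)-\gamma(p)\|_\infty:\ u\text{ a solution at }\theta,\ \|\theta-\theta(p)\|\le Bh^2\}$$

*is bounded in probability.*

*Proof.* (a) Fix $A$ with $\mu(\partial A)=0$ and $R_0\ge1$. Put $Y=\nu(A,[0,R_0])/R_0$, and expand $\hat{\mathbb E}Y^2$ over pairs of cells. The diagonal contributes at most $C/R_0$. By (2.13), distinct cells at distance at most $d$ contribute at most $Cd$. The remaining pairs contribute at most $\mu(A)^2+o(1)$; this follows from (2.11) after partitioning $A$ into pieces of diameter less than $d/3$. Since $\hat{\mathbb E}Y\to\mu(A)$, letting $d\to0$ gives

$$\limsup\hat{\mathbb E}|Y-\mu(A)|\le CR_0^{-1/2}.$$

Use the slices of the preceding proof with $k=1$ and $\chi_1=1$. The same bound holds on average for the quantity $\tilde Y$ formed with $\tilde\gamma$.

Let $(a,\mathbf b)$ be tame, with field $\gamma$ and $|a|\le\tau/2$. These half slices also suffice for averaging. For each cell, the set of $s$ with $\tilde\gamma_T(a-s,\mathbf b)\in[0,R_0h^2]$ has measure $(1+o(1))R_0h^2$. Its elements satisfy $|s-\gamma_T|\le o(1)|\gamma_T|+2R_0h^2$. Therefore, for $R_m^{1/2}h^2\le r\le\tau/8$, the weight

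$$\sum\{w_T:x_T\in A,\ 0\le\gamma_T\le r\}$$

is bounded above and below by $(1+o(1))\int\tilde Y(a-s,\mathbf b)\,ds$. The integrals are taken over intervals whose endpoints are within $o(r)$ of $0$ and $r$.

After division by $r$, the deviation of this weight from $\mu(A)$ is thus at most

$$o(1)+C\,\mathcal M(\tilde Y-\mu(A))(a,\mathbf b),$$

simultaneously for all these $r$. Here $\mathcal M$ is the Hardy–Littlewood maximal operator in the variable $a\in[-\tau,\tau]$. Negative fields are treated in the same way. Since $\mathcal M$ is of weak type $(1,1)$ and $R_0$ is arbitrary, the supremum of the deviations tends to zero in probability.

For $r\ge\tau/8$ use (2.4). A diagonal argument over a countable convergence-determining family of sets $A$ proves (a).

(b) Otherwise there are $R_m\to\infty$ such that $\hat{\mathbb P}(\Delta_B>R_m)$ is bounded below along a subsequence. Choose $p\in\mathcal G_0$ in this event, and a corresponding solution with $r=\|g(u,\theta)-\gamma(p)\|_\infty>R_mh^2$. Lemma 2.3 gives $r\le C_m\sigma$. Now (2.7) contradicts Lemma 2.2(b). ∎

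### 2.5. Counting solutions

A *face* is a set of vectors $u^*+z$ with $z\in[0,1]^F$, where $u^*\in\{0,1\}^{\mathcal T}$ vanishes on $F$. Each solution belongs to the face determined by its fractional cells.

Suppose that $x_F$ stays in a compact subset of $\mathcal X$. By (2.1), the map $z\mapsto h^{-2}g_F(u^*+z,\theta)$ is then uniformly bi-Lipschitz, and its Jacobian has modulus

$$(1+o(1))\,|\det K_F|\prod_{T\in F}(w_T/h^2).$$

In particular, at most one solution belongs to the face. Moreover, (2.8) gives

$$\hat g(u^*,p)=g(u^*+z,\theta)+o(h^2)\qquad\text{if }p=\theta-\pi(u^*+z). \tag{2.14}$$

For $\delta>0$ put $I=[-2\delta,-\delta]$ and $\Pi_F=|\det K_F|\prod_{T\in F}w_T/(\delta h^2)$. Let $\Psi\ge0$ be continuous with compact support in $\mathcal X$. For tame $p$ define

$$Z(p)=\sum_{F\subset\mathcal T}\Psi(x_F)\,\Pi_F\,1\{\gamma_T(p)\in h^2I\ \ \forall\, T\in F\}.$$

Approximating by Riemann sums in Lemma 2.5, we see that $Z$ is bounded in $L^2(\hat{\mathbb P})$ and that

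$$\hat{\mathbb E}Z\to|D|\,\Lambda(\Psi). \tag{2.15}$$

**Lemma 2.7.** *For every $L$ and every bounded continuous $\Psi\ge0$ on $\mathcal X$,*

$$\limsup\mathbb E\sum_{L\text{-regular solutions}}\Psi(x_F)\le\Lambda(\Psi).$$

*Proof.* We may assume that $\Psi$ has compact support. Take $\delta$ small in terms of $L$, and consider an $L$-regular solution at $\theta\in Q$. By condition 3, the set of $z$ in its face with $g_F(u^*+z,\theta)\in(h^2I)^F$ has measure $(1+o(1))/\Pi_F$.

For such $z$, put $p=\theta-\pi(u^*+z)\in\hat Q$. By (2.1) and (2.14), the vector $\hat g(u^*,p)$ differs from the field of the solution by at most $C_L\delta h^2$. It is negative on $F$, has unchanged signs off $F$, and has modulus at least $\delta h^2/2$ everywhere. Together with condition 1, this shows that $p$ is tame and $u(p)=u^*$. Moreover, $\gamma_F(p)\in(h^2I')^F$ for any fixed open interval $I'\supset I$.

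Hence the integral over $Q$ of the sum in the lemma is at most

$$(1+o(1))\sum_{(u^*,F)}\Psi(x_F)\Pi_F\int_{[0,1]^F}\int_{\hat Q}1\{u(p)=u^*,\ \gamma_F(p)\in(h^2I')^F\}\,dp\,dz .$$

Here we used that $\theta\mapsto p$ is a translation for fixed $u^*$ and $z$. Sum over $u^*$, apply (2.9) and the analogue of (2.15) for $I'$, and let $I'$ decrease to $I$. ∎

**Lemma 2.8.** *For every $\varepsilon>0$ there are $B,\varepsilon'>0$ with the following property. Fix $L_1$, and let $\mathcal G$ be sets of $L_1$-tame parameters with $\liminf\hat{\mathbb P}(\mathcal G)\ge1-\varepsilon'$. Then, for some $L_2$,*

$$\liminf\mathbb EN'\ge\Lambda(1)-\varepsilon.$$

*Here $N'(\theta)$ counts the $L_2$-regular solutions $u$ for which some $p\in\mathcal G$ satisfies*

$$\|\theta-\theta(p)\|\le Bh^2,\qquad\|g(u,\theta)-\gamma(p)\|_\infty\le h^2 .$$

*Proof.* Choose a continuous, compactly supported $0\le\Psi\le1$ with $\Lambda(\Psi)>\Lambda(1)-\varepsilon/2$. Let $C_1$ be large in terms of $\Psi$, and then let $\delta$ be small. Consider the triples $(p,F,z)$ such that

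* $p\in\mathcal G\cap(1-m^{-2})MQ$ and $\Psi(x_F)>0$;
* $\gamma_T(p)\in h^2I$ on $F$, and $|\gamma_T(p)|\ge C_1\delta h^2$ off $F$;
* $z\in[C_1\delta,1-C_1\delta]^F$.

Put $\theta=p+\pi(u(p)+z)\in Q$. Then $\|\theta-\theta(p)\|\le Bh^2$, where $B$ depends only on $\Psi$. By (2.14) and the bi-Lipschitz property, a correction of $z$ of size $O(\delta)$ makes $g_F$ vanish. It changes the other components of $g$ by $O(\delta h^2)$. The implied constants depend only on $\Psi$. For large $C_1$ we therefore obtain a solution counted by $N'$, with $L_2$ depending on $\Psi$, $\delta$ and $L_1$.

For fixed $\theta$, each solution arises from a set of $z$ of measure at most $(1+o(1))/\Pi_F$. Reversing the computation in Lemma 2.7 gives

$$\mathbb EN'\ge(1-O(\delta)-o(1))\,|D|^{-1}\,\hat{\mathbb E}Z',$$

where $Z'$ is the part of $Z$ that satisfies the first two conditions above.

We estimate $\hat{\mathbb E}(Z-Z')$. If $\#F=k$ and the condition off $F$ fails, then $k+1$ cells have fields of size $O(\delta h^2)$. The points of $x_F$ are uniformly separated. The additional cell is either close to exactly one of them or separated from all of them. In both cases, (2.12) and a finite covering bound the expected number of configurations by $O(\delta^{k+1})$. Since $\Pi_F=O(\delta^{-k})$, the loss is $O(\delta)$.

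The restriction on $p$ costs at most $C_\delta\sqrt{\varepsilon'}+o(1)$, because $Z$ is bounded in $L^2$. Choose first $\delta$ and then $\varepsilon'$, and use (2.15). ∎

*Proof of Theorem 2.1.* Fix $\varepsilon>0$, and take $B,\varepsilon'$ from Lemma 2.8. Let $\mathcal G$ consist of the $L_1$-tame $p$ for which $\Delta_{B+1}(p)\le R$ and the cells of

$$V(p)=\{T:|\gamma_T(p)|\le(R+1)h^2\}$$

have mutual distances larger than $d$. By Lemma 2.4, Lemma 2.6(b) and (2.13), we can choose $L_1$, $R$ and then $d$ so that Lemma 2.8 applies. Note that $\#V(p)\le n_1:=CL_1(R+1)$. Put $\Theta=\{\theta\in Q:N'\ge1\}$. We claim that

$$N'\le3^{n_1}\qquad\text{and}\qquad\lim_{L\to\infty}\limsup\mathbb P(\Theta\setminus E_L)=0. \tag{2.16}$$

Choose finitely many smooth $\phi_j$, with supports of diameter less than $d$, such that the sets $\{\phi_j=1\}$ cover $U$. With the associated $\vartheta_j$, consider the cubes

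$$\theta_0+h^2\sum_jt_j\vartheta_j,\qquad|t_j|\le c,$$

where $c$ is so small that their diameter in $\|\cdot\|$ is at most $h^2$.

Suppose that a cube meets $\Theta$. Take a corresponding $p\in\mathcal G$ and put $V=V(p)$. Every solution at every point of the cube has a field within $Rh^2$ of $\gamma(p)$. It therefore satisfies condition 1 for large $L$. Off $V$ it agrees with $u(p)$ and has $|g_T|>h^2$. Only $3^{n_1}$ faces remain, which gives the first part of (2.16).

On $V$, (2.7) reads

$$h^{-2}g_V+K_V\operatorname{diag}(w_T/h^2)\,u_V=q_0+\Phi t+o(1),$$

with a fixed vector $q_0$ and $\Phi=(\phi_j(x_T))_{T,j}$. By the separation of $V$, the matrix $\Phi$ contains an identity block of size $\#V$. On each face, the left side is an affine function of the bounded variables $(u_F,h^{-2}g_{V\setminus F})$. Its coefficients are bounded, and its determinant is $\det K_F\prod_{T\in F}(w_T/h^2)$.

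If condition 2 or 3 fails, then $q_0+\Phi t$ therefore lies within $o(1)$ of a bounded number of bounded parallelotopes, each of volume $O(1/L)$. This happens for a fraction $O(1/L)+o(1)$ of the cube. Averaging over $\theta_0$ proves (2.16).

Lemma 2.8 and (2.16) give $\liminf\mathbb E[N'1_{E_L}]\ge\Lambda(1)-2\varepsilon$ for large $L$. Since $\varepsilon$ is arbitrary,

$$\lim_{L\to\infty}\liminf\mathbb E[N1_{E_L}]\ge\Lambda(1).$$

Applying Lemma 2.7 to $\|\Psi\|_\infty\pm\Psi$ now yields (2.2) with $E_L$ in place of $\{N\le L\}$.

Take $\Psi(\xi)=\operatorname{sign}\det K_\xi$. Then $\Lambda(\Psi)=D/|D|$. By (2.6), the corresponding expectation has modulus at most $\mathbb P(E_L)$. Hence $\lim_L\liminf\mathbb P(E_L)=1$. Since (2.6) also gives $N\ge1$ on $E_L$, this proves (a).

Finally, let $\Psi\ge0$. We have $E_L\subset\{N\le L\}$, and the event $\{N\le L\}\setminus E_{L'}$ contributes at most $L\|\Psi\|_\infty\mathbb P(E_{L'}^c)$. Letting $L'\to\infty$ and then $L\to\infty$ proves (b). ∎

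**Remark 2.9.** Given $R_m\to\infty$, we may intersect $\mathcal G$ with the sets $\mathcal G_0$ of Lemma 2.6. For large $L$,

$$\limsup\mathbb P(E_L\setminus\Theta)\le\limsup\mathbb E[(N-N')1_{E_L}]\le2\varepsilon.$$

Thus, with probability tending to one, some solution has a field that is equidistributed at all scales in $[R_mh^2,\rho/2]$.

## 3. Discrete stationary points of bilinear control problems

### 3.1. Setting and main result

We return to (1.1)–(1.2).

**(A1)** The set $\Omega$ is a convex polygon, and $\omega$ is an open polygon with $\bar\omega\subset\Omega$. The triangulations are quasi-uniform and resolve $\omega$. Further, $0\le\alpha<\beta$, $b\in C^2(\mathbb R)$, $b(0)=0$ and $b'\ge0$.

Fix $q>2$ such that $-\Delta:W^{2,q}(\Omega)\cap H^1_0(\Omega)\to L^q(\Omega)$ is an isomorphism [11]. The data $\mathbf d=(f,y_d)$ lie in $L^q(\Omega)^2$. The adjoint state $\varphi_u\in H^1_0(\Omega)$ solves

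$$-\Delta\varphi+(b'(y_u)+\chi_\omega u)\varphi=y_u-y_d.$$

An admissible control is stationary if it equals $\beta$ where $y_u\varphi_u>0$ and $\alpha$ where $y_u\varphi_u<0$.

**(A2)** The control $\bar u$ is stationary for the data $\bar{\mathbf d}$, and $\bar\psi=\bar y\bar\varphi$ satisfies (H1).

Then $\Sigma$ is the disjoint union of the compact sets $\Sigma_1=\Sigma\cap\{\bar y=0\}$ and $\Sigma_2=\Sigma\cap\{\bar\varphi=0\}$. Choose disjoint compact neighborhoods $U_i\subset\Omega$ with $\bar\varphi\ne0$ on $U_1$ and $\bar y\ne0$ on $U_2$. Put $U=U_1\cup U_2$.

Let $G$ denote the Dirichlet Green function of $-\Delta+b'(\bar y)+\chi_\omega\bar u$, and also the solution operator. Put $a=1-\bar\varphi b''(\bar y)$, and define the symmetric kernel

$$K(x,x')=\begin{cases}0,&x,x'\in U_1,\\ \bar\varphi(x)\,G(x,x')\,\bar y(x'),&x\in U_1,\ x'\in U_2,\\ \bar y(x)\bar y(x')\int_\Omega G(x,s)a(s)G(s,x')\,ds,&x,x'\in U_2.\end{cases} \tag{3.1}$$

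On $\Sigma\times\Sigma$, this is the kernel of

$$J''(\bar u)v^2=\int_\Omega a\,(G(\bar yv))^2\,dx+2\int_\omega\bar\varphi v\,G(\bar yv)\,dx. \tag{3.2}$$

**(A3)** $D=\det(\mathrm{Id}+\mathcal K)\ne0$.

**Remark 3.1.** The second-order condition in [4] requires $J''(\bar u)v^2\ge-\kappa'\|v\|_{L^1}^2$ on an extended critical cone. We cannot use it, because it is incompatible with (A2). Let $v=\chi_B/|B|$, where the disc $B$ shrinks to a point of $\omega$ at which $\bar\psi$ is small and negative. Then $v$ belongs to that cone. The first term in (3.2) stays bounded, while the second tends to $-\infty$.

We use the discretization of [4]. The states $y_h$ and adjoint states $\varphi_h$ are continuous piecewise linear Galerkin approximations. The controls are constant on cells, take values in $[\alpha,\beta]$, and have the cost

$$J_h(u_h)=\tfrac12\|y_h-y_d\|_{L^2(\Omega)}^2+\tfrac{\alpha_h}2\|u_h\|_{L^2(\omega)}^2,\qquad\alpha_h\ge0.$$

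Let $e_1,e_2,\dots$ span a dense subspace of $L^q(\Omega)^2$; for instance, they may be pairs of polynomials. We take the data

$$\mathbf d=\bar{\mathbf d}+\sum_{j\le m}\theta_je_j,\qquad\theta\text{ uniform in }[-h^{4/5},h^{4/5}]^m. \tag{3.3}$$

Let $\mathcal S$ be the set of discrete stationary controls with $\|u_h-\bar u\|_{L^1(\omega)}\le\delta_0$. The radius $\delta_0>0$ is independent of $h$ and is given by Lemma 3.3. Put $N=\#\mathcal S$, and let $F$ denote the set of fractional cells of an element of $\mathcal S$.

**Theorem 3.2.** *Assume (A1)–(A3), (3.3) and $\alpha_h=o(h^2)$. There are $h_m>0$ such that the following holds as $m\to\infty$ with $h\le h_m$.*

*(a) The numbers $N$ and $\max_{\mathcal S}\#F$ are bounded in probability.*

*(b) With probability tending to one, $\mathcal S$ is nonempty and all its elements satisfy strict complementarity. For each of them, the Hessian of $J_h$ on the fractional cells is nonsingular and has the same index as $K_F$.*

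*(c) For every bounded continuous $\Psi$ on $\mathcal X$,*

$$\lim_{L\to\infty}\limsup\Bigl|\mathbb E\Bigl[1_{\{N\le L\}}\sum_{u_h\in\mathcal S}\Psi(x_F)\Bigr]-\Lambda(\Psi)\Bigr|=0 .$$

We call $\Lambda(\Psi)$ the *limiting mean* of the sum. For example, the number of bang-bang discrete local minimizers near $\bar u$ has limiting mean $1/|D|$. This does not require $\bar u$ to be a local minimizer.

### 3.2. Verification of the abstract assumptions

Uniformly for admissible controls and bounded data, we have [4, Lemma 4.1]

$$\|y_h(u)-y_u\|_\infty+\|\varphi_h(u)-\varphi_u\|_\infty\le Ch. \tag{3.4}$$

Green functions with nonnegative potentials are bounded by $C(1+|\log|x-x'||)$. The strip $\omega\cap\{|\bar\psi|\le r\}$ meets a disc of radius $d$ in area at most $Crd$. Consequently,

$$\int_{\omega\cap\{|\bar\psi|\le r\}\cap B_d(x)}\bigl(1+|\log|x-x'||\bigr)\,dx'\le Crd\,(1+|\log d|). \tag{3.5}$$

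If $u=\bar u$ outside this strip, subtracting the equations and using (3.5) gives

$$\|y_u-\bar y\|_\infty+\|\varphi_u-\bar\varphi\|_\infty\le C(r+\|\mathbf d-\bar{\mathbf d}\|_{L^q}). \tag{3.6}$$

**Lemma 3.3.** *Assume (A1)–(A3). There are $\delta_0,C>0$ such that every discrete stationary control with $\|u_h-\bar u\|_{L^1}\le\delta_0$ satisfies*

$$\|y_h\varphi_h-\bar\psi\|_{L^\infty(\omega)}+\|u_h-\bar u\|_{L^1(\omega)}\le C\bigl(h+\alpha_h+\|\mathbf d-\bar{\mathbf d}\|_{L^q}\bigr),$$

*provided that the last bracket is at most $\delta_0$.*

*Proof.* Let $r$ denote the first term. By stationarity, $u_h=\bar u$ where $|\bar\psi|>r+C(h+\alpha_h)$. It therefore suffices to bound $r$.

If the assertion fails, there is a sequence along which $r\to0$ and the bracket is $o(r)$. A subsequence of $(u_h-\bar u)/r$ converges weakly to a measure $\lambda$ on $\Sigma$. Linearize the state and adjoint equations, using (3.4) and (3.6). By (3.5), the singularity of $G$ is uniformly integrable against these measures. Hence, uniformly on $\bar\Omega$,

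$$(y_h-\bar y)/r\to z=-G(\bar y\lambda),\qquad(\varphi_h-\bar\varphi)/r\to\zeta=G(az-\bar\varphi\lambda).$$

The function $\phi=\bar\varphi z+\bar y\zeta$ has supremum norm one on $\bar\omega$. On $\Sigma$ it equals $-\int K(\cdot,x')\,\lambda(dx')$. The proof of Lemma 2.2(a), applied to all cells of $\omega$, gives $\lambda=\phi\mu$. By (A3), $\phi=0$ on $\Sigma$. Then $\lambda=0$, so $\phi=0$ everywhere, a contradiction. ∎

*Verification of (H2) and (H3).* Let $\mathcal R(z,\zeta)$ be the function equal to $\bar\varphi z$ on $U_1$ and to $\bar y\zeta$ on $U_2$. For $e_j=(\dot f,\dot y_d)$ put

$$\eta_j=\mathcal R\bigl(G\dot f,\ G(aG\dot f-\dot y_d)\bigr).$$

The map from $(\dot f,\dot y_d)$ to the two arguments of $\mathcal R$ is an isomorphism onto $(W^{2,q}\cap H_0^1)^2$. Since $W^{2,q}\subset C^1$, (H3) follows. The map $x'\mapsto G(\cdot,x')$ is continuous into $L^q$. Global and interior $W^{2,q}$ estimates therefore give the continuity required in (H2).

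*Discrete solution operators.* We use two known properties of the Ritz projection $R_h$ on quasi-uniform meshes of a convex polygon. It is stable in $W^{1,s}$ for $2\le s\le\infty$ [17]. For $V\Subset V'\Subset\Omega$, it satisfies [18]

$$\|z-R_hz\|_{W^{1,\infty}(V)}\le C\bigl(\inf_{z_h}\|z-z_h\|_{W^{1,\infty}(V')}+\|z-R_hz\|_{L^2(V')}\bigr).$$

Let $c_h\ge0$ be uniformly bounded and converge in $L^1$ to $b'(\bar y)+\chi_\omega\bar u$. Let $G_h$ be the discrete solution operator of $-\Delta+c_h$. Then

$$\|G_hv\|_{C^{0,2/3}(\bar\Omega)}\le C\|v\|_{L^{3/2}}, \tag{3.7}$$

and $G_h\to G$ in the operator norms

$$L^q\to W^{1,\infty}(\Omega),\qquad L^1\to L^q,\qquad L^1(U_i)\to W^{1,\infty}(V), \tag{3.8}$$

for any $V\Subset\Omega\setminus U_i$.

Consider first the operator $G_h^0$ with zero potential, whose limit is $(-\Delta)^{-1}$. Estimate (3.7) follows from stability and $W^{2,3/2}\subset W^{1,6}\subset C^{0,2/3}$. Stability and interpolation give the first convergence in (3.8). They also give convergence from $L^s$ to $L^\infty$ for every $s>1$, and duality gives the second convergence. The interior estimate then gives the third. The general case follows from Céa's lemma and the identities

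$$G_h=G_h^0-G_hc_hG_h^0=G_h^0-G_h^0c_hG_h.$$

*Verification of (H4).* Here $m$ is fixed, and constants may depend on it. To $u\in[0,1]^{\mathcal T}$ we associate the control $u_h$ equal to $\alpha+(\beta-\alpha)u_T$ on $T\in\mathcal T$ and to $\bar u$ elsewhere. For $|\theta|\le h^{7/10}$, (3.4) and (3.6) give

$$\|y_h-\bar y\|_\infty+\|\varphi_h-\bar\varphi\|_\infty\le Ch^{7/10}. \tag{3.9}$$

Let $g_T^*$ be the mean of $y_h\varphi_h$ over $T$. Put $\ell_T=\varphi_h(x_T)/\bar\varphi(x_T)$ on $U_1$ and $\ell_T=y_h(x_T)/\bar y(x_T)$ on $U_2$, so that $\ell_T\to1$. Define

$$g_T=(g_T^*-\alpha_hu_h|_T)/\ell_T .$$

Then $\partial J_h/\partial u_T=-w_T\ell_Tg_T$. Since $y_h$ and $\varphi_h$ are affine on $T$,

$$g_T=\mathcal R(y_h,\varphi_h)(x_T)+\bigl(\nabla y_h\cdot C_T\nabla\varphi_h-\alpha_hu_h|_T\bigr)/\ell_T, \tag{3.10}$$

where $C_T=O(h^2)$ is the covariance matrix of $T$. By (3.4) and (3.6), $g(u^0,0)=\bar\psi+O(h)$.

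Take a direction $(v,\vartheta)$, with data increment $(\dot f,\dot y_d)$. Write the control increment as $v_1+v_2$, with $v_i$ supported in $U_i$. Its $L^1$ norm is $\|v\|_1$. With $c_h=b'(y_h)+\chi_\omega u_h$ and $a_h=1-\varphi_hb''(y_h)$, the derivatives of $y_h$ and $\varphi_h$ are

$$z_h=G_h(\dot f-y_hv_1-y_hv_2),\qquad\zeta_h=G_h(a_hz_h-\dot y_d-\varphi_hv_1-\varphi_hv_2).$$

Their $W^{1,\infty}$ norms are at most $C(\rho^{1/q}+|\vartheta|)$. Barycenters are at distance at least $ch$ from one another. Hence the derivative of the last term in (3.10) lies in $\mathcal B(Ch|\vartheta|,o(h^2))$.

By (3.9), $|y_h|\le Ch^{7/10}$ on the support of $v_1$, and $|\varphi_h|\le Ch^{7/10}$ on the support of $v_2$. By (3.7), the terms containing $y_hv_1$ or $\varphi_hv_2$ contribute a function of $C^{0,2/3}$ norm at most $Ch^{7/10}\|v\|_1^{2/3}$. Young's inequality gives

$$h^{7/10}s^{2/3}\le h^{1/30}(s+h^2).$$

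Taking $s=\|v\|_1$ and $s=\|v\|_1|x_T-x_{T'}|$, we see that this contribution lies in $\mathcal B(o(1)\|v\|_1,o(h^2))$.

The remaining part of $\mathcal R(z_h,\zeta_h)$ evaluates $G_h(y_hv_2)$ directly only on $U_1$, and $G_h(\varphi_hv_1)$ only on $U_2$. All other terms are images under $G_h$ of functions controlled in $L^q$. By (3.8), (3.1) and the continuity in (H2), this part equals $\eta_\vartheta-Kv$ up to $o(1)(\|v\|_1+|\vartheta|)$ in $\mathrm{Lip}(U)$. Thus (H4) holds.

We record one further consequence, using $g$ with $\alpha_h=0$. We have $|g_T|\le Ch^{7/10}$, and (3.7) gives $|\partial\ell_T/\partial u_{T'}|\le Ch^{4/3}$. Hence (2.1) also holds for $g^*$. For every $\alpha_h\ge0$, it follows that

$$\frac{\partial^2J_h}{\partial u_T\,\partial u_{T'}}=w_Tw_{T'}\bigl(K(x_T,x_{T'})+o(1)\bigr)+(\beta-\alpha)\alpha_hw_T\delta_{TT'}. \tag{3.11}$$

*Proof of Theorem 3.2.* By Lemma 3.3, every element of $\mathcal S$ equals $\bar u$ outside $\mathcal T$ and defines a solution in the sense of Section 2.

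Conversely, by Lemma 2.3(a), a solution agrees with $\bar u$ where $|\bar\psi|>C_m\sigma$. Estimates (3.4) and (3.6) give $\|y_h\varphi_h-\bar\psi\|_\infty=o(\rho)$. The cells outside $\mathcal T$ therefore satisfy the optimality conditions with strict complementarity, and the control belongs to $\mathcal S$.

Now apply Theorem 2.1. On $E_L$, the matrices $K_F$ have bounded size and bounded inverses. Thus (3.11) gives the assertion about the Hessian. ∎

### 3.3. Determinantal cells and loss of uniqueness

Let $\mathcal K_{ij}$ be the block of $\mathcal K$ that maps $L^2(\Sigma_j,\mu)$ to $L^2(\Sigma_i,\mu)$.

**Corollary 3.4.** *In the setting of Theorem 3.2, suppose that $a>0$ in $\Omega$. This holds, in particular, if $b$ is linear.*

*(a) The number of discrete local minimizers in $\mathcal S$ has limiting mean*

$$\frac{\det(\mathrm{Id}+\mathcal K_{22})}{|D|}=\prod_j\frac1{|1-c_j|},$$

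*where $c_j\ge0$ are the eigenvalues of $\mathcal K_{12}(\mathrm{Id}+\mathcal K_{22})^{-1}\mathcal K_{21}$.*

*(b) Suppose that $\bar y$ or $\bar\varphi$ has no zero in $\omega$. With probability tending to one, $\mathcal S$ consists of one strict local minimizer. Its set $x_F$ converges in distribution to the determinantal point process on $(\Sigma,\mu)$ with correlation operator $\mathcal K(\mathrm{Id}+\mathcal K)^{-1}$. In particular, $\#F$ converges to a sum of independent Bernoulli variables with parameters $\lambda_j/(1+\lambda_j)$, where $\lambda_j$ are the eigenvalues of $\mathcal K$.*

*(c) Suppose that both $\bar y$ and $\bar\varphi$ have zeros in $\omega$, and that $\mathrm{Id}+\mathcal K$ is positive definite. Then*

$$\liminf\mathbb P(\mathcal S\text{ contains at least two strict local minimizers})>0 .$$

*Proof.* (a) Green functions with distinct poles are linearly independent. Hence $K_\xi$ is positive definite for $\xi\subset\Sigma_2$. If $\xi$ meets $\Sigma_1$, then $K_\xi$ has a zero diagonal entry and is not positive definite. Apply Theorem 3.2 to the indicator of the positive definite configurations. This gives the first expression. Block elimination gives

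$$D=\det(\mathrm{Id}+\mathcal K_{22}-\mathcal K_{21}\mathcal K_{12}),$$

and the product formula follows. The operators $\mathcal K_{22}$ and $\mathcal K_{21}\mathcal K_{12}$ are of trace class by Mercer's theorem.

(b) Here $\det K_\xi\ge0$ almost everywhere, so $\Lambda(1)=1$. Since $N$ is bounded in probability and $\mathbb P(N\ge1)\to1$, we get $\mathbb P(N=1)\to1$. By (a), the stationary point is a minimizer with probability tending to one.

Theorem 3.2(c) now says that $x_F$ converges to the process with Janossy densities $\det K_\xi/D$. This is the stated determinantal process [12, 14]. Its number of points has the generating function

$$\frac{\det(\mathrm{Id}+s\mathcal K)}{D}=\prod_j\frac{1+s\lambda_j}{1+\lambda_j}.$$

(c) Since $G>0$, we have $\mathcal K_{12}\ne0$, so some $c_j$ is positive. Positive definiteness gives $c_j<1$ for all $j$. Thus the limiting mean in (a) exceeds one. On the other hand, the mean truncated at $L$ is at most $1+L\,\mathbb P(\text{at least two local minimizers})$. Fix $L$ large. The minimizers are strict by Theorem 3.2(b). ∎

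**Example 3.5.** Case (c) occurs at a unique global minimizer with quadratic growth. Let $b=0$ and $\alpha=0$. Choose $\bar y,\bar\varphi\in C_c^\infty(\Omega)$ whose zero sets in $\bar\omega$ are two disjoint circles in $\omega$, with nonzero gradients there. Put $\bar u=\beta1_{\{\bar\psi>0\}}$, and define $f$ and $y_d$ by the state and adjoint equations. Then $\|\mathcal K\|=O(\beta)$, so $\mathrm{Id}+\mathcal K$ is positive definite for small $\beta$.

For an admissible $u$, put $v=u-\bar u$ and $e=y_u-\bar y$. Testing the equation for $e$ with $\bar\varphi$ gives

$$J(u)-J(\bar u)=P-\int_\omega\bar\varphi ve\,dx+\tfrac12\|e\|_{L^2}^2,\qquad P=\int_\omega|\bar\psi||v|\,dx .$$

By (H1), $\|v\|_{L^1}\le C\beta r+P/r$ for all $r>0$. Hence $\|v\|_{L^1}^2\le C\beta P$.

Let $G^0$ be the Green function of $-\Delta$. The maximum principle gives $|e|\le G^0|\bar yv|$. Using $|\bar y(x')|\le|\bar y(x)|+C|x-x'|$, we obtain

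$$\Bigl|\int_\omega\bar\varphi ve\,dx\Bigr|\le C\beta P+C\|v\|_{L^1}^2\le C\beta P .$$

For small $\beta$, it follows that $J(u)-J(\bar u)\ge c\|u-\bar u\|_{L^1}^2$ for all admissible $u$.

## 4. The effect of Tikhonov regularization

Theorem 3.2 shows that a parameter $\alpha_h=o(h^2)$ does not affect the count. The next result shows that $h^2$ is the threshold.

**Theorem 4.1.** *Assume (A1)–(A3) and (3.3). Let $\alpha_h/h^2\to\infty$ and $\alpha_h\le h^{4/5}$. There are $h_m>0$ such that the following holds with probability tending to one as $m\to\infty$ with $h\le h_m$. The set $\mathcal S$ has exactly one element, and this element is a local minimizer if and only if $\mathrm{Id}+\mathcal K$ is positive definite.*

*Proof.* Put $t=(\beta-\alpha)\alpha_h$ and $\Gamma(u)=g^*(u,\theta)-\alpha\alpha_h$. On $\mathcal T$, stationarity means $u=S_t\Gamma(u)$. By Lemma 3.3, every element of $\mathcal S$ equals $\bar u$ outside $\mathcal T$ and has $\|\Gamma(u)-\bar\psi\|_\infty\le C_m\sigma$. Since (2.1) holds for $g^*$,

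$$\Delta\Gamma=-K\Delta u+o(\|\Delta u\|_1). \tag{4.1}$$

*Existence.* The map $\Gamma$ differs from the unregularized map $g$ by $O(\sigma)$. The proof of Lemma 2.3(b) therefore gives $u=S_t\Gamma(u)$ with $\|\Gamma(u)-\bar\psi\|_\infty<\rho/4$. By Lemma 2.2(b), this norm is $o(\rho)$. As in the proof of Theorem 3.2, the associated control belongs to $\mathcal S$.

For the other assertions, apply Remark 2.9 to the unregularized problem with $R_m=(\alpha_h/h^2)^{1/2}$. It suffices to argue along an arbitrary sequence of parameters in the resulting events. For each of them there is an unregularized solution $u^b$ such that $\gamma=g^*(u^b,\theta)$ is equidistributed at all scales $r$ with $ct\le r=o(\rho)$, for any fixed $c>0$. Here we used that $\ell_T\to1$.

*Location.* Let $u$ represent an element of $\mathcal S$. By (4.1) and Lemma 2.2(b), $\|\Gamma(u)-\gamma\|_\infty=O(t)$. Along a subsequence, $(\Gamma(u)-\gamma)/t$ converges to a continuous function $\phi$. For every real number $c$,

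$$\int_{\mathbb R}\bigl(S_1(s+c)-1_{\{s>0\}}\bigr)\,ds=c-\tfrac12 .$$

Equidistribution and (4.1) therefore give

$$\phi+\frac{\alpha}{\beta-\alpha}=-\mathcal K\bigl(\phi-\tfrac12\bigr).$$

By (A3), this determines $\phi$. Hence any two elements of $\mathcal S$ satisfy $\|\Gamma(u')-\Gamma(u)\|_\infty=o(t)$. Moreover,

$$\mu_h:=t^{-1}\sum_{0\le\Gamma_T(u)\le t}w_T\delta_{x_T}\rightharpoonup\mu . \tag{4.2}$$

The limit is the same if the endpoints $0$ and $t$ are excluded or moved by $o(t)$.

*Uniqueness.* Suppose that there are two elements $u\ne u'$ along a subsequence. Then $r=\|\Delta\Gamma\|_\infty>0$. Write

$$\Delta u_T=t^{-1}\chi_T\,\Delta\Gamma_T,\qquad 0\le\chi_T\le1.$$

We take $\chi_T=1$ if both values of $\Gamma_T$ lie in $[0,t]$, and $\chi_T=0$ if both lie on the same side of this interval. By (4.2), $t^{-1}\sum w_T\chi_T\delta_{x_T}\rightharpoonup\mu$. In particular, $\|\Delta u\|_1=O(r)$. By (4.1), a subsequence of $\Delta\Gamma/r$ converges to a nonzero solution of $\phi=-\mathcal K\phi$. This contradicts (A3).

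*Minimality.* On the cells in (4.2), the Hessian (3.11) is $t^2$ times the form

$$\int v^2\,d\mu_h+\iint\bigl(K(x,x')+o(1)\bigr)v(x)v(x')\,\mu_h(dx)\,\mu_h(dx').$$

Approximate $K$ uniformly by symmetric kernels of finite rank, and use (4.2). If $\mathrm{Id}+\mathcal K$ is positive definite, this form is eventually positive definite. All other cells are strictly active, so the stationary point is a strict local minimizer.

Otherwise, (A3) implies that $\mathrm{Id}+\mathcal K$ has a negative eigenvalue. The corresponding eigenfunction extends continuously to $U$. Its restriction to the fractional cells is eventually a direction of negative curvature, so the stationary point is not a local minimizer. ∎
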